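# Private Coresets by Soft Thresholding

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A private coreset is a differentially private weighted point set that approximates the clustering cost of the input for every choice of centers. Feldman, Fiat, Kaplan, and Nissim [STOC 2009] showed that private coresets for $k$-median and $k$-mean queries can be computed efficiently in constant dimension.

We give a short, self-contained proof of their theorem. The algorithm passes weight down a quadtree, giving each cell a noisy underestimate of the number of points in it. The analysis consists of a union bound and a telescoping sum. It needs no bi-criteria approximation, sparse recovery, or linear program, and it never refers to an optimal clustering. The resulting additive error is linear in $k$ and independent of the number of input points.

**Keywords:** Differential privacy, coresets, quadtrees.

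## 1. INTRODUCTION

Differential privacy [5] requires that no single record have much influence on the distribution of what is published. When the records are points in space, it is natural to publish a substitute point set, on which anyone may then evaluate clusterings at no further cost in privacy.

**Private Coresets.** Feldman, Fiat, Kaplan, and Nissim [6] introduced such substitutes under the name *private coresets*. For $n$ points in the unit ball of $\mathbb R^d$, with $d$ constant, they construct one efficiently and with $\alpha$-differential privacy. With probability $1-\delta$ it answers all $k$-median queries to within a factor $1\pm\epsilon$ and an additive error $\beta$. This is the main result of [6] (Sections 4 and 5 there), and it is the result we reprove.

Their bound on $\beta$, in Eq. (12) of [6], has one term for each of $(16kd)^d\log n$ auxiliary centers. Each term has order at least $\epsilon^{-d}\log(1/\delta)/\alpha$.

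### 1.1 Our Contributions

1. **A short proof:** We estimate the number of points in each quadtree cell so that the error exceeds neither the noise level nor the true count. Few cells are near a given query, and for these we use the first bound. For all other cells the second bound gives a small relative error. Section 3 contains the whole argument, apart from two elementary facts about the Laplace distribution that are proved in Appendix A.

2. **The theorem at full strength:** Privacy is pure, the failure probability is arbitrary, and the query points may lie anywhere in $\mathbb R^d$. For constant $d$, the running time is $O(n\log(2+\alpha n))$ and
$$\beta=O\!\left(\frac{k\log(2/\delta)}{\alpha\,\epsilon^{d}}\right).$$
Thus the factor $k^d\log n$ of [6] becomes $k$. The algorithm is told neither $k$ nor $\epsilon$, and one output serves for all their values.

3. **Extensions:** Section 4 shows that the same output is a coreset for $k$-mean queries. It also shows that negative weights, which [6] permits, can be removed, and that the error can be made sublinear in $k$.

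### 1.2 Related Work

The proof in [6] builds private weak nets and iterates them to get a private bi-criteria approximation. It then projects each cluster onto lines through its center and builds a coreset on every line. Ghazi, Kumar, and Manurangsi [10] also find rough centers first, using a private densest-ball algorithm. Chang et al. [2] instead grow a net tree for $k$-mean queries. They use a running lower bound on the optimal cost to decide how many nodes to expand at each level.

The closest work, and the simplest earlier proof we know, is that of Ghazi et al. [9] for $k$-median in the plane with constant failure probability. They add noise to quadtree counts, select the heaviest cells level by level, and solve a linear program. Their analysis compares the selected cells with a best tree-sparse approximation. It then invokes lemmas of [13, 14] to bound the earth mover's distance, and deduces the coreset property from that bound. We keep their noisy counts and their geometric division of the privacy budget among levels, and we dispense with the other steps. For fixed $\epsilon$ their error is $O(\sqrt k/\alpha)$, which is better than our basic bound in the plane. Section 4.3 comes within a logarithmic factor of it.

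Our other ingredients also have earlier sources:

- Braverman et al. [1] write the $k$-median cost as a telescoping sum over nested grids and obtain streaming coresets with signed weights.
- The separate treatment of cells near to and far from the centers appears in [1, 8, 13]. Our computation is closest to Lemma 4.1 of Indyk and Price [13].
- Noisy counts are used to prune trees in [3, 16]. Noisy hierarchies give Wasserstein guarantees in [12] and, with thresholding or pruning, in [7, 11, 15].
- Shrinking a noisy value so that it does not exceed the true one is soft thresholding, as analyzed by Donoho [4].

What we add is the observation that the cell-by-cell guarantee of soft thresholding, substituted directly into the telescoping sum, already proves the theorem.

## 2. DEFINITIONS

The input is a multiset $P$ of $n\ge1$ points in the cube $[-1,1]^d$, which contains the unit ball. The size $n$ is public. Two inputs are *neighboring* if one results from the other by moving a single point. Throughout, $\alpha>0$, $0<\epsilon\le1$ and $0<\delta<1$.

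**DEFINITION 2.1 ([5]).** *An algorithm $\mathcal A$ is $\alpha$-differentially private if $\Pr[\mathcal A(P)\in S]\le e^\alpha\Pr[\mathcal A(P')\in S]$ whenever $P,P'$ are neighboring and $S$ is a measurable set of outputs.*

A *query* is a nonempty set $Q\subset\mathbb R^d$ of at most $k$ points. Let $\operatorname{dist}(x,Q)$ be the Euclidean distance from $x$ to the nearest point of $Q$. The $k$-median costs of $P$, and of a finite set $C$ with real weights $w$, are
$$Q(P)=\sum_{p\in P}\operatorname{dist}(p,Q),\qquad Q(C)=\sum_{c\in C}w(c)\operatorname{dist}(c,Q).$$
Squaring the distances gives the $k$-mean costs $Q_{\rm mean}(P)$ and $Q_{\rm mean}(C)$.

**DEFINITION 2.2 ([6]).** *An $(\alpha,\epsilon,\beta,\delta)$-private coreset scheme is an $\alpha$-differentially private algorithm whose output $C$, on any input $P$, satisfies with probability at least $1-\delta$*
$$|Q(P)-Q(C)|\le\epsilon\,Q(P)+\beta\quad\text{for all queries }Q.$$

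As in [6], weights may be negative. Arithmetic operations and Laplace samples have unit cost, and constants in $O(\cdot)$ depend only on $d$.

## 3. EFFICIENT PRIVATE CORESETS FOR $k$-MEDIAN

**Cells.** The *root* $[-1,1]^d$ is the only cell of level $0$. Halving a cell along every axis partitions it into $2^d$ *children* of the next level, with boundary points assigned by a fixed rule. Level $i$ thus has $2^{di}$ cells, each of side $2^{1-i}$ and radius (half-diagonal)
$$r_i=\sqrt d\,2^{-i}.$$

**NOTATION 3.1.** *For a cell $B$ of level $i\ge1$, let $c(B)$ be its center and $c'(B)$ the center of its parent. As $c'(B)$ is a corner of $B$, these two points are at distance $r_i$. For every cell, $N(B)=|P\cap B|$ is its exact count and $N^*(B)$ is our estimate of it.*

### 3.1 The Construction

Let $\gamma=\ln(2^{d+1}/\delta)$. For $i\ge1$, define a noise scale and a threshold by
$$\lambda_i=\frac4\alpha\left(\frac32\right)^i,\qquad t_i=i\gamma\lambda_i .$$
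Since $\sum_{i\ge1}(2/3)^i=2$ and $\sum_{i\ge1} i(3/4)^i=12$, we have
$$\sum_{i\ge1}\frac2{\lambda_i}=\alpha,\qquad \sum_{i\ge1}t_ir_i=\frac{48\sqrt d\,\gamma}{\alpha}.\tag{1}$$
Let $L$ be the first level with $t_L\ge n$, so that $L=O(\log(2+\alpha n))$. The algorithm is as follows.

1. Place weight $n$ at the origin, and set $N^*(\text{root})=n$.
2. For $i=1,\dots,L$, *visit* each cell $B$ of level $i$ whose parent has a positive estimate. Draw an independent $Y(B)\sim\operatorname{Lap}(\lambda_i)$, set
$$N^*(B)=\max\{0,\;N(B)+Y(B)-t_i\},$$
and move weight $N^*(B)$ from $c'(B)$ to $c(B)$.
3. Output the resulting weighted set $C$.

A non-root cell that is never visited has $N^*(B)=0$. For the analysis, imagine that $Y(B)$ is drawn in advance for all cells of levels $1,\dots,L$.

**CLAIM 3.2.** *The algorithm is $\alpha$-differentially private.*

PROOF. The output is a function of the noisy counts $N(B)+Y(B)$. Moving one input point changes at most two counts per level, each by one. Now apply Fact A.2 and the first sum in Eq. (1). □

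**CLAIM 3.3.** *With probability at least $1-\delta$, every cell $B$ of every level $i\ge1$ satisfies*
$$0\le N(B)-N^*(B)\le\min\{N(B),\,2t_i\}.\tag{2}$$

PROOF. By Fact A.1, the probability that some $|Y(B)|$ exceeds the threshold of its level is at most
$$\sum_{i\ge1}2^{di}e^{-i\gamma}=\sum_{i\ge1}(\delta/2)^i\le\delta.$$
Suppose none does. If $B$ is visited, then $N(B)+Y(B)-t_i$ lies between $N(B)-2t_i$ and $N(B)$, which gives Eq. (2).

If $B$ is not visited, we must show that $N(B)\le2t_i$. For $i>L$ this holds because $t_i\ge n$. Otherwise $B$ has a visited ancestor $A$, of some level $h<i$, with $N^*(A)=0$. Then Eq. (2) for $A$ gives $N(B)\le N(A)\le2t_h\le2t_i$. □

### 3.2 Analysis

**THEOREM 3.4.** *Suppose Eq. (2) holds. Then for all $k$ and $\epsilon$, and every query $Q$ of at most $k$ points,*
$$|Q(P)-Q(C)|\le\epsilon\,Q(P)+\beta,\qquad\text{where }\ \beta=\frac{96\sqrt d\,\gamma K}{\alpha},\quad K=k\left(\frac{4\sqrt d}{\epsilon}\right)^{d}.$$

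PROOF. Let $f(x)=\operatorname{dist}(x,Q)$ and $\Delta(B)=f(c(B))-f(c'(B))$. Sums over $B$ range over all cells of positive level, and $r_B,t_B$ denote $r_i,t_i$ for the level $i$ of $B$. By the triangle inequality, $|\Delta(B)|\le r_B$.

The centers of the cells containing a point $p$ start at the origin and converge to $p$. Hence $f(p)=f(0)+\sum_{B\ni p}\Delta(B)$, and the series converges absolutely. Summing over $p\in P$ gives the first identity below. The second holds because the move made at $B$ changes the cost of the weighted set by $N^*(B)\Delta(B)$.
$$Q(P)=nf(0)+\sum_BN(B)\Delta(B),\qquad Q(C)=nf(0)+\sum_BN^*(B)\Delta(B).$$

Call $B$ *far* if $r_B\le\frac\epsilon2\operatorname{dist}(x,Q)$ for all $x\in B$, and *near* otherwise. Subtracting the two identities and using Eq. (2),
$$|Q(P)-Q(C)|\le\sum_{B\text{ far}}N(B)\,|\Delta(B)|+\sum_{B\text{ near}}2t_B\,|\Delta(B)|.\tag{3}$$

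**Bounding the sum over far cells.** A point $p$ lies in one cell per level, and radii halve from one level to the next. The radii of the far cells containing $p$ therefore add up to at most twice the largest of them:
$$\sum_{B\ni p,\ B\text{ far}}r_B\le\epsilon\operatorname{dist}(p,Q).\tag{4}$$
Summing over $p\in P$ bounds the first sum in Eq. (3) by $\epsilon\,Q(P)$.

**Bounding the sum over near cells.** A near cell of level $i$ meets an axis-parallel cube of side $4r_i/\epsilon$ centered at a point of $Q$. This side is $2\sqrt d/\epsilon$ times the side of the cell. Each level thus has at most $k(2\sqrt d/\epsilon+2)^d\le K$ near cells. By Eq. (1), the second sum in Eq. (3) is at most $2K\sum_it_ir_i=\beta$. □

**Running time.** Under Eq. (2), only nonempty cells have positive estimates, so there are at most $n$ such cells per level. To get a worst-case bound, let the algorithm stop if it ever finds more than $n$ in one level. This rule depends only on the noisy counts, so it preserves privacy, and it is never triggered when Eq. (2) holds. Each level now visits at most $2^dn$ cells. Their counts are found in $O(n)$ time by passing each point from its cell to the appropriate child.

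Together with Claims 3.2 and 3.3 and Theorem 3.4, this proves the theorem of [6].

**COROLLARY 3.5.** *For every constant $d$ there is an $(\alpha,\epsilon,\beta,\delta)$-private coreset scheme for $k$-median queries, on inputs in the unit ball of $\mathbb R^d$, with $\beta=O(k\epsilon^{-d}\log(2/\delta)/\alpha)$ and running time $O(n\log(2+\alpha n))$.*

## 4. EXTENSIONS

### 4.1 Private Coresets for $k$-Mean Queries

**THEOREM 4.1.** *In the setting of Theorem 3.4,*
$$|Q_{\rm mean}(P)-Q_{\rm mean}(C)|\le4\epsilon\,Q_{\rm mean}(P)+2\beta .$$
*Replacing $\epsilon$ by $\epsilon/4$, Corollary 3.5 therefore holds for $k$-mean queries as well.*

PROOF. Take $f(x)=\operatorname{dist}(x,Q)^2$ and keep the same near and far cells. Any $x\in B$ is within $r_B$ of $c(B)$ and within $2r_B$ of $c'(B)$. Factoring the difference of squares gives
$$|\Delta(B)|\le r_B\,\bigl(2\operatorname{dist}(x,Q)+3r_B\bigr).\tag{5}$$
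The telescoping series again converge absolutely, so Eq. (3) holds for $Q_{\rm mean}$.

If $B$ is far and $p\in B$, then Eq. (5) gives $|\Delta(B)|\le4r_B\operatorname{dist}(p,Q)$. By Eq. (4), the far cells contribute at most $4\epsilon\,Q_{\rm mean}(P)$.

If $B$ is a near cell of level $i$, then some $x\in B$ has $\operatorname{dist}(x,Q)<2r_i/\epsilon$, so $|\Delta(B)|\le7r_i^2/\epsilon$. As $K^{1/d}\ge4\sqrt d/\epsilon$, the number of such cells is at most
$$\min\{2^{di},K\}\le2^iK^{1-1/d}\le\frac{\epsilon K}{4r_i}.$$
Their values $|\Delta(B)|$ thus add up to at most $2Kr_i$. So the near cells contribute at most $4K\sum_it_ir_i=2\beta$. □

### 4.2 Removing Negative Weights

**CLAIM 4.2.** *The output can be modified, with the same privacy and running time, so that under Eq. (2) it is an unweighted multiset of exactly $n$ points satisfying Theorems 3.4 and 4.1.*

PROOF. Process the visited cells from the bottom up, and then the root. Replace $N^*(B)$ by the larger of $\lceil N^*(B)\rceil$ and the sum of the new estimates of its children. Give $c(B)$ a weight equal to the new estimate of $B$ minus those of its children. This weight is a nonnegative integer and depends only on the noisy counts.

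Exact counts are integers and are additive over children. By induction, therefore, no new estimate exceeds the corresponding exact count. Estimates have only increased, so Eq. (2) still holds and the estimate of the root is still $n$. The weights are exactly those produced by moving weight according to the new estimates, so both proofs apply unchanged. □

### 4.3 Additive Error Sublinear in $k$

If $k$ and $\epsilon$ are known in advance, we can follow [9] and concentrate the privacy budget around the level that has about $K$ cells.

**CLAIM 4.3.** *For $d\ge2$, at the cost of $O(K)$ additional time, the additive error in Corollary 3.5 can be replaced by*
$$O\!\left(\frac{k^{1-1/d}\,\log(2k/\epsilon)\,\log(2/\delta)}{\alpha\,\epsilon^{d-1}}\right).$$

PROOF. Let $j$ be the least integer with $2^{dj}\ge K$. Use $\lambda_i=\frac{10}\alpha(3/2)^{|i-j|}$ and $t_i=i\gamma\lambda_i$. Visit all cells of levels $1,\dots,j$ unconditionally, and let $L$ be the first level from $j$ onward with $t_L\ge n$.

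Claim 3.2 holds because $\sum_i2/\lambda_i\le\alpha$. Claim 3.3 holds because its proof now compares thresholds only at levels $j$ and deeper, where they increase. Level $i$ has at most $\min\{2^{di},K\}$ near cells, and
$$2^{-i}\min\{2^{di},K\}\le2^{(d-1)j}\,2^{-|i-j|}.$$
The second sum in Eq. (3) is therefore
$$O\!\left(\frac{2^{(d-1)j}\gamma}{\alpha}\sum_{i\ge1}i\left(\frac34\right)^{|i-j|}\right)=O\!\left(\frac{K^{1-1/d}\,\gamma\log K}{\alpha}\right).$$
The bound on the first sum is unchanged. □

## APPENDIX

## A. THE LAPLACE DISTRIBUTION

The distribution $\operatorname{Lap}(\lambda)$ has density $e^{-|y|/\lambda}/(2\lambda)$. Integrating it gives the first fact.

**FACT A.1.** *If $Y\sim\operatorname{Lap}(\lambda)$ and $t\ge0$, then $\Pr[|Y|>t]=e^{-t/\lambda}$.*

**FACT A.2 ([5]).** *Let $v$ map inputs to $\mathbb R^s$, and let $Y$ have independent coordinates $Y_\ell\sim\operatorname{Lap}(b_\ell)$. Suppose that $\sum_\ell|v_\ell(P)-v_\ell(P')|/b_\ell\le\alpha$ for all neighboring $P,P'$. Then every fixed measurable function of $v(P)+Y$ is $\alpha$-differentially private.*

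PROOF. At any $y\in\mathbb R^s$, the ratio of the densities of $v(P)+Y$ and $v(P')+Y$ is
$$\exp\left(\sum_\ell\frac{|y_\ell-v_\ell(P')|-|y_\ell-v_\ell(P)|}{b_\ell}\right)\le e^\alpha,$$
by the triangle inequality. Integrate over the preimage of the given set of outputs. □
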